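\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\emax}{\epsilon_{\max}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\bmax}{b_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Finite-Time Moment Bounds and Learning Rate Selection for Linear Stochastic Approximation with Any Number of Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear stochastic approximation with Markovian samples and fixed learning rates that vary across coordinates. For two time scales, with slow rate $\epsilon_u$, fast rate $\epsilon_v$ and mixing time $\tau$, we prove that the $L^p$ error of the slow iterate is $O(\sqrt{p\tau\epsilon_u}+\tau\epsilon_v)$ after a geometric transient, provided that $p\tau\epsilon_v$ and $\epsilon_u/\epsilon_v$ are below a constant. Both the bound and the range of $p$ are optimal up to constants. The result is a special case of a theorem for an arbitrary positive definite step-size matrix, whose constants depend on a single stability margin and not on the dimension or the number of time scales. The proof removes the Markovian dependence by an exact change of variables and replaces the Lyapunov function by a resolvent estimate. We also identify the leading term of the steady-state error, analyze piecewise-constant schedules, and settle a question of Kwon, Dotson, Chen and Xie on tail averages.
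\end{abstract}

\section{Introduction}

Policy evaluation algorithms such as GTD, GTD2 and TDC \cite{sutton} update a weight vector $U_k$ with a small step size $\epsilon_u$ and an auxiliary vector $V_k$ with a larger step size $\epsilon_v$. They are linear stochastic approximation algorithms driven by a Markov chain. Adding momentum or per-coordinate learning rates produces three or more time scales. To choose the step sizes, one needs to know how the error of each block depends on all of them and on the mixing time $\tau$ of the chain.

Gupta, Srikant and Ying \cite{gsy} analyzed two fixed step sizes with a Lyapunov function from singular perturbation theory. Their steady-state mean-square bound is of order $\tau\epsilon_v^2/\epsilon_u$, up to a logarithm. Kaledin et al.\ \cite{kaledin} obtained $\E\|U_k\|^2=O(\epsilon_u)$ when $\epsilon_v^2=O(\epsilon_u)$. For decaying step sizes, Haque et al.\ \cite{haque} recovered the asymptotic covariance of \cite{konda} as the leading term. The strongest fixed-step result we know, and the closest to ours, is that of Kwon et al.\ \cite{kwon}. Up to logarithmic factors, they bound the mean-square error of $U_k$ by $O(\epsilon_u+\epsilon_v^2)$ and its stationary variance by $O(\epsilon_u)$, assuming that $\epsilon_u/\epsilon_v$ and $\tau\epsilon_v\log(1/\epsilon_u)$ are small. Such rates fail for nonlinear recursions \cite{lamouri}.

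These results concern second moments and two time scales. Higher moments have been studied for one time scale in \cite{durmus21,durmus22}. For two time scales, Butyrin et al.\ \cite{butyrin} treat polynomially decaying step sizes with $\epsilon_v^2\ll\epsilon_u$. Their $L^p$ bound for the slow iterate under martingale noise is of order $p^2\sqrt{\epsilon_u}$. The concentration bounds of \cite{dalal,singh} use projections and decaying step sizes. With more time scales, almost sure convergence is known \cite{deb}, as is a near-optimal mean-square rate for a modified algorithm under strong monotonicity \cite{zeng}. A sharp finite-time theory for multiple time scales is listed as an open direction in \cite[Section 6.1]{chen}. We give one for linear recursions with fixed or piecewise-constant step sizes.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item {\bf Moment Bounds for Any Number of Time Scales:} A block with step size $\epsilon$ stays within $O(\sqrt{p\tau\epsilon})$, in $L^p$, of a deterministic point. That point is within $O(\tau\emax)$ of the solution, where $\emax$ is the largest step size (Theorem~\ref{thm:main}). Already for $p=2$ and two time scales, this removes the logarithms from both the bound and the step-size condition of \cite{kwon}. For a fixed number of time scales, a total error of the same order holds under the weaker mixing assumption of \cite{gsy}.

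\item {\bf Optimality:} We identify the leading term of the steady-state error of each block, with a remainder that is controlled however small the slow step size is (Theorem~\ref{thm:exact}). An example matches the moment bound jointly in $p,\tau,\epsilon_u,\epsilon_v$, and its $p$th moment diverges once $p\tau\epsilon_v>5$ (Theorem~\ref{thm:lower}).

\item {\bf Learning Rate Selection:} The bounds persist, with no logarithmic loss, when the step sizes are reduced in stages (Corollary~\ref{cor:stages}). An average of $T$ iterates has error $O(\sqrt{p\tau/T}+\tau\emax)$ in every block (Corollary~\ref{cor:avg}). The mean-square bound for the averaged fast iterate in \cite[Theorem 3.5]{kwon} has an extra term $\sqrt{\epsilon_v^2/\epsilon_u}/T$, and whether it can be removed is left open there. Corollary~\ref{cor:avg} removes it.
\end{itemize}

\section{Model, Notation and Assumptions}

Let $\{X_k\}$ be a Markov chain on a measurable space, with transition kernel $P$. We study the recursion in $\mathbb R^d$
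\begin{equation}\label{eq:sa}
\Theta_{k+1}=\Theta_k+D\big(A(X_k)\Theta_k+b(X_k)\big),
\end{equation}
where $D$ is symmetric and positive definite. Its extreme eigenvalues are $\emin$ and $\emax$. The number $N$ of its distinct eigenvalues is the number of time scales. The model of \cite{gsy} is the case
\[
\Theta_k=\begin{pmatrix}U_k\\V_k\end{pmatrix},\qquad
D=\begin{pmatrix}\epsilon_uI&0\\0&\epsilon_vI\end{pmatrix},\qquad
A=\begin{pmatrix}A_{uu}&A_{uv}\\A_{vu}&A_{vv}\end{pmatrix}.
\]
The law of $X_0$ is arbitrary. The vector $\Theta_0$ is bounded and, given $X_0$, independent of the rest of the chain. Coordinates are centered so that the solution is $0$.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for random vectors, and $\|f\|_\infty=\sup_x\|f(x)\|$ for functions. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on the number $\kappa$ defined below. Their values may change from line to line.

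\begin{itemize}[leftmargin=*]
\item {\bf Assumption 1:} $\|A\|_\infty\le1$ and $\|b\|_\infty\le\bmax$, where $\bmax>0$.

\item {\bf Assumption 2:} The chain has an invariant law $\pi$ with $\pi(b)=0$, and $\tau\ge1$ is an integer such that $\sup_{x,E}|P^\tau(x,E)-\pi(E)|\le1/4$. We put $\bar A=\pi(A)$.

\item {\bf Assumption 2$'$} (an alternative to Assumption 2): For some matrix $\bar A$ and integer $\tau\ge1$,
\[
\sum_{k\ge0}\Big(\|P^kA-\bar A\|_\infty+\|P^kb\|_\infty/\bmax\Big)\le\tau .
\]

\item {\bf Assumption 3:} The pair $(\bar A,D)$ is \emph{$\kappa$-stable} for some $\kappa\ge1$. This means that for every complex $z$ with $\re z\ge0$, the matrix $zD^{-1}-\bar A$ is invertible and
\[
\|(zD^{-1}-\bar A)^{-1}\|\le\kappa .
\]
\end{itemize}

The bound on $A$ is a normalization, since a scalar can be moved from $(A,b)$ to $D$. Assumption 2 is uniform ergodicity, as in \cite{kwon,durmus22}. In \cite{gsy}, only the conditional means of the coefficients are required to converge, at a rate $e^{-k/K}$. This implies Assumption 2$'$ with $\tau=O(K)$, independently of the step sizes.

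Assumption 3 says that $D(\bar A+E)$ is Hurwitz for all complex $E$ with $\|E\|<1/\kappa$. Thus $1/\kappa$ is a lower bound on a stability radius in the sense of \cite{hp}. The next proposition, proved in Appendix~\ref{app:stable}, derives it from the usual hypotheses.

\begin{proposition}\label{prop:stable}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Lambda\succ0$ commutes with $D$ and $\bar A^\top\Lambda+\Lambda\bar A\preceq-I$, then $(\bar A,D)$ is $\max\{1,2\|\Lambda\|\}$-stable.
\item Let $\|\bar A\|\le1$, $D=\diag(\epsilon_uI,D_v)$ and $\bar B=\bar A_{uu}-\bar A_{uv}\bar A_{vv}^{-1}\bar A_{vu}$. Suppose that $(\bar A_{vv},D_v)$ is $\kappa_v$-stable, $(\bar B,I)$ is $\kappa_u$-stable, and $\epsilon_u\|D_v^{-1}\|\le1/(6\kappa_u\kappa_v^3)$. Then $(\bar A,D)$ is $5\kappa_u\kappa_v^2$-stable.
\end{enumerate}
\end{proposition}

Part (a) covers every Hurwitz matrix when $D$ is scalar. Hence, if $\bar A_{vv}$ and $\bar B$ are Hurwitz, as in \cite{gsy,kaledin,kwon}, one value of $\kappa$ works for all step sizes with $\epsilon_u/\epsilon_v$ below a constant. Repeated use of (b) covers $N$ separated time scales whose successive Schur complements are Hurwitz. If $\bar A+\bar A^\top\prec0$, as for on-policy TD(0), part (a) gives one value of $\kappa$ for every $D$, with no separation of time scales.

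\section{Finite-Time Performance Bounds}

We observe the recursion once every $\tau$ steps, and set
\[
S=\tau D,\qquad \eta=\tau\emax,\qquad s=\tau\emin,\qquad \gamma=\frac{s}{112\kappa},\qquad \F_n=\sigma(\Theta_0,X_0,\dots,X_{n\tau}).
\]
In the lemmas and in all proofs we take $\bmax=1$, which amounts to dividing $\Theta_k$ by $\bmax$. The first lemma converts \eqref{eq:sa} into a recursion with martingale noise.

\begin{lemma}\label{lem:reduce}
Let Assumptions 1 and 3 hold, together with Assumption 2 or 2$'$, and let $\eta\le1/(200\kappa)$. There are a matrix $\hat A$, a vector $\theta_D$, both independent of the initial condition, and adapted sequences $W_n,\xi_n,r_n$ such that
\begin{align}
W_{n+1}&=(I+S\hat A)W_n+S(\xi_{n+1}+r_n),& &\E[\xi_{n+1}\mid\F_n]=0,\label{eq:W}\\
\Theta_k&=\theta_D+W_n+S\rho_k,& &n=\lfloor k/\tau\rfloor,\label{eq:back}
\end{align}
where $\|\xi_{n+1}\|+\|\rho_k\|\le C(1+\|W_n\|)$ and $\|W_0\|\le C(1+\|\Theta_0\|)$. Moreover:
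\begin{enumerate}[label=(\alph*),leftmargin=*]
\item under Assumption 2, $r_n=0$, $\|\hat A-\bar A\|\le23\eta$ and $\|\theta_D\|\le46\kappa\eta$;
\item under Assumption 2$'$, $\hat A=\bar A$, $\theta_D=0$ and $\|r_n\|\le C\eta(1+\|W_n\|)$.
\end{enumerate}
In both cases $\|\hat A\|\le2$ and $(\hat A,S)$ is $2\kappa$-stable.
\end{lemma}

The proof is in Appendix~\ref{app:reduce}, and we describe the idea here. The classical way to handle Markovian noise is to correct the iterate by a solution of Poisson's equation \cite{bmp,kaledin}. This gives part (b). It leaves a random remainder of size $\tau\emax$, which can be much larger than the fluctuations of a slow block. For part (a) we regard the chain as one more subsystem, faster than all the others, and decouple it exactly by solving a Riccati equation. This is an analogue of Chang's transformation for singularly perturbed linear systems \cite{chang}, a version of which separates $U_k$ from $V_k$ in \cite{konda}. A related spectral view of Markovian linear recursions appears in \cite{hkm}. What matters for us is that $S$ remains a \emph{left} factor of every error term, so that each block sees the noise through its own step size.

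The second lemma describes the response of \eqref{eq:W} to its inputs. It is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
Let $\eta\le1/(200\kappa)$, and let $\hat A$ be any real matrix such that $\|\hat A\|\le2$ and $(\hat A,S)$ is $2\kappa$-stable. Put $Q=I+S\hat A$ and $K_m=Q^mS$. Then, for an absolute constant $C_1\ge1$ and every matrix $M$ with $d$ columns,
\begin{align}
\max\{\|Q^m\|,\|S^{-1}Q^mS\|\}&\le C_1\kappa^2e^{-\gamma m},\label{eq:power}\\
\sum_{m\ge0}e^{2\gamma m}\|MK_m\|^2&\le C\kappa^3\|M\|\|MS\|,\label{eq:l2}\\
\sum_{m\ge0}e^{\gamma m}\|K_m\|&\le C\kappa^3N.\label{eq:l1}
\end{align}
\end{lemma}

We also use a known inequality \cite{pinelis,rio}, whose short proof is recalled in Appendix~\ref{app:kernel}. For bounded martingale differences $Z_m$ in a Euclidean space and $p\ge2$,
\begin{equation}\label{eq:mart}
\Big\|\sum_mZ_m\Big\|_p^2\le(p-1)\sum_m\|Z_m\|_p^2 .
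\end{equation}
In the main theorem, the transient error is
\[
\T_k=\kappa^2\exp\Big(-\frac{\emin k}{112\kappa}\Big)\big(\|\Theta_0\|_p+\bmax\big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ with the following property. Let Assumptions 1 and 3 hold, and let $p\ge2$, $k\ge0$ and $\|M\|\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that Assumption 2 holds and $p\kappa^3\tau\emax\le c_0$. There is a deterministic vector $\theta_D$, independent of $p$, $k$, $M$ and the initial condition, such that $\|\theta_D\|\le46\kappa\tau\emax\bmax$ and
\[
\|M(\Theta_k-\theta_D)\|_p\le C\T_k+C\bmax\sqrt{\kappa^3p\,\tau\|MD\|}.
\]
\item Suppose that Assumption 2$'$ holds and $(p+N)\kappa^3\tau\emax\le c_0$. Then
\[
\|M\Theta_k\|_p\le C\T_k+C\bmax\Big(\sqrt{\kappa^3p\,\tau\|MD\|}+N\kappa^3\tau\emax\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=0$ in case (a) and $\nu=N\kappa^3\eta$ in case (b). Put $u_n=1+C_1\kappa^2e^{-\gamma n}\|W_0\|_p$. We show by induction on $n$ that, for every matrix $M$,
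\begin{equation}\label{eq:key}
\|M(W_n-Q^nW_0)\|_p\le C_2\Big(\sqrt{\kappa^3p\|M\|\|MS\|}+\nu\|M\|\Big)u_n,
\qquad 1+\|W_n\|_p\le2u_n .
\end{equation}
This is clear for $n=0$. Suppose it holds for all $m<n$. Since $u_m\le e^{\gamma(n-m)}u_n$, Lemma~\ref{lem:reduce} gives $\|\xi_{m+1}\|_p\le Ce^{\gamma(n-m)}u_n$ and, in case (b), $\|r_m\|_p\le C\eta e^{\gamma(n-m)}u_n$. By \eqref{eq:W},
\[
M(W_n-Q^nW_0)=\sum_{m<n}MK_{n-1-m}\xi_{m+1}+\sum_{m<n}MK_{n-1-m}r_m .
\]
Apply \eqref{eq:mart} and \eqref{eq:l2} to the first sum, and \eqref{eq:l1} to the second. This proves the first inequality in \eqref{eq:key}, with an absolute constant $C_2$ that does not depend on $n$ or $c_0$. Choose $c_0\le1/200$ so that $C_2(\sqrt{c_0}+c_0)\le1$. Then $M=I$ gives $\|W_n-Q^nW_0\|_p\le u_n$, and the second inequality follows from \eqref{eq:power}.

Now let $\|M\|\le1$ and $n=\lfloor k/\tau\rfloor$. We have $\|MS\rho_k\|_p\le C\|MS\|u_n\le C\sqrt{\|MS\|}\,u_n$. Hence, by \eqref{eq:back},
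\[
\|M(\Theta_k-\theta_D)\|_p\le(u_n-1)+C\Big(\sqrt{\kappa^3p\|MS\|}+\nu\Big)u_n .
\]
The factor in large parentheses is at most $1$. Also $u_n-1\le C\T_k$, because $\gamma n\ge\emin k/(112\kappa)-1$. The theorem follows.
\end{proof}

If $M$ selects a block with step size $\epsilon$, then $\|MD\|=\epsilon$. For two time scales, either part of the theorem therefore gives
\begin{equation}\label{eq:two}
\|U_k\|_p\le C\T_k+C_\kappa\bmax\big(\sqrt{p\tau\epsilon_u}+\tau\epsilon_v\big),\qquad
\|V_k\|_p\le C\T_k+C_\kappa\bmax\sqrt{p\tau\epsilon_v}.
\end{equation}
At $p=2$, the steady-state term $\tau\epsilon_v^2/\epsilon_u$ of \cite[Theorem 1]{gsy} is replaced by $\tau\epsilon_u+\tau^2\epsilon_v^2$ for $U_k$ and by $\tau\epsilon_v$ for $V_k$. No lower bound on $\epsilon_u$ is needed. In particular, under Assumption 2 the steady-state fluctuations of $U_k$ vanish as $\epsilon_u\to0$ with $\epsilon_v$ fixed, a regime excluded by the step-size conditions of \cite{gsy,kaledin,kwon}.

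If $p=\log(1/\delta)$ is admissible, Markov's inequality gives, with probability at least $1-\delta$,
\[
\|U_k\|\le C\T_k+C_\kappa\bmax\big(\sqrt{\tau\epsilon_u\log(1/\delta)}+\tau\epsilon_v\big).
\]
The confidence level multiplies only the slow step size.

Lemma~\ref{lem:reduce} also yields the leading constants. Let $\Gamma=\lim_nn^{-1}\operatorname{Cov}_\pi\big(\sum_{k<n}b(X_k)\big)$, and define $\Sigma$ and $\beta$ by
\[
D\bar A\Sigma+\Sigma\bar A^\top D+D\Gamma D=0,\qquad
\beta=-\bar A^{-1}\sum_{k\ge1}\E_\pi\big[A(X_k)Db(X_0)\big].
\]

\begin{theorem}\label{thm:exact}
Under the hypotheses of Theorem~\ref{thm:main}(a) with $p=2$,
\[
\limsup_{k\to\infty}\Big|\,\|M\Theta_k\|_2-\sqrt{\tr(M\Sigma M^\top)+\|M\beta\|^2}\,\Big|
\le C\kappa^3\bmax\Big(\sqrt{\tau\emax}\sqrt{\tau\|MD\|}+(\tau\emax)^2\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. First-order bias expansions are known for one and two time scales \cite{huo,kwon}. The matrix $\Sigma$ appears in \cite{madhu} for nonlinear two time-scale recursions, with a covariance remainder $O(\epsilon_v^{3/2})$ that can exceed the whole slow block. In Theorem~\ref{thm:exact}, the remainder in each block is smaller than the bound of Theorem~\ref{thm:main} for that block by a factor of order $\sqrt{\tau\emax}$.

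\section{Selection of Learning Rates}

The rule proposed in \cite{gsy} keeps the learning rates fixed until the transient has died out and then lowers them. This suggests a question: \emph{if the rates are lowered in stages, does every block keep the accuracy of its own step size?} Applying Theorem~\ref{thm:main} stage by stage would lose a logarithm, because $\T_k$ does not distinguish between blocks. The freedom to choose $M$ avoids this loss.

\begin{corollary}\label{cor:stages}
Let $D_0,D_1,\dots$ satisfy the hypotheses of Theorem~\ref{thm:main}(a) with the same $\kappa$ and $p$, and let $\|D_{j+1}^{-1}D_j\|\le4$. Suppose that stage $j$ uses $D_j$ for at least $L\|D_j^{-1}\|$ steps, where $L$ is a large enough constant depending only on $\kappa$. Then, for $\|M\|\le1$ and every $k$ in stage $j$,
\[
\|M\Theta_k\|_p\le C_\kappa\Big(\bmax+\frac{2^{-j}\|\Theta_0\|_p}{\tau\|D_0\|}\Big)\Big(\sqrt{p\tau\|MD_j\|}+\tau\|D_j\|\Big).
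\]
\end{corollary}

\begin{proof}
Put $\psi_j(M)=\sqrt{p\tau\|M\|\|MD_j\|}+\tau\|D_j\|\|M\|$, so that $\psi_j\le4\psi_{j+1}$ and $\psi_j(I)\le1$. Let stage $j$ start at time $k_j$. Let $\chi_j$ be the least number such that $\|M\Theta_{k_j}\|_p\le\chi_j\psi_j(M)$ for all $M$. Then $\chi_0\le\|\Theta_0\|_p/(\tau\|D_0\|)$.

Fix $j$ and reset the clock at $k_j$, so that now $\|\Theta_0\|_p\le\chi_j$. By \eqref{eq:back},
\[
\Theta_k=Q^n\Theta_0+(I-Q^n)\theta_D+(W_n-Q^nW_0)+S\rho_k-Q^nS\rho_0 .
\]
Since $MQ^nS=MS(S^{-1}Q^nS)$, the bound \eqref{eq:power} gives
\[
\|MQ^n\Theta_0\|_p\le\chi_j\psi_j(MQ^n)\le C_1\kappa^2e^{-\gamma n}\chi_j\psi_j(M).
\]
Bounding the other four terms by Lemma~\ref{lem:reduce}, \eqref{eq:power} and \eqref{eq:key}, we get
\[
\|M\Theta_k\|_p\le C_\kappa(1+e^{-\gamma n}\chi_j)\psi_j(M).
\]
At the end of the stage, $\gamma n\ge L/(112\kappa)-1$. For large $L$ this gives $\chi_{j+1}\le4C_\kappa+\chi_j/2$. Hence $\chi_j\le8C_\kappa+2^{-j}\chi_0$, and the last display proves the claim.
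\end{proof}

For example, take $\epsilon_u=\epsilon_v^\lambda$ with $1<\lambda\le2$, where $\lambda$ is the time-scale ratio of \cite{gsy}. Start with a small enough $\epsilon_v$, and halve it after every $\lceil L/\epsilon_u\rceil$ steps. Then $\epsilon_u=O(1/k)$, so
\[
\|U_k\|_p=O\big(\sqrt{p\tau/k}+\tau k^{-1/\lambda}\big).
\]
Every such $\lambda$ attains the rate $k^{-1/2}$ in $L^p$, which \cite{kaledin} obtained for $p=2$. Alternatively, one can keep $D$ fixed and average the iterates.

\begin{corollary}\label{cor:avg}
Under the hypotheses of Theorem~\ref{thm:main}(a), for all $k\ge0$ and $T\ge1$,
\[
\Big\|\frac1T\sum_{i=k}^{k+T-1}\Theta_i\Big\|_p\le C_\kappa\T_k+C_\kappa\bmax\Big(\sqrt{\frac{p\tau}{T}}+\tau\emax\Big).
\]
\end{corollary}

\begin{proof}
For $i\ge k$, both $\Theta_i$ and $W_{\lfloor i/\tau\rfloor}$ have $L^p$ norm at most $C(1+\T_k)$. This settles the case $T\le4p\tau$. Otherwise the window contains $q\ge T/(2\tau)\ge p$ complete blocks of length $\tau$, numbered $n,\dots,n+q-1$. The remaining indices, at most $2\tau$ of them, contribute at most $C(1+\T_k)\tau/T$. Replacing $\Theta_i$ by $W_{\lfloor i/\tau\rfloor}$ in the complete blocks costs at most $C\kappa\eta(1+\T_k)$. With $\Pi_m=\sum_{t<m}Q^t$, it remains to bound
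\[
\frac1q\sum_{t<q}W_{n+t}=\frac1q\Pi_qW_n+\frac1q\sum_{m=1}^{q-1}\Pi_{q-m}S\xi_{n+m}.
\]
We have $\Pi_mS=(Q^m-I)\hat A^{-1}$, so $\|\Pi_mS\|\le C\kappa^3$. By \eqref{eq:mart}, the second term has norm at most $C_\kappa\sqrt{p/q}\,(1+\T_k)$. For the first term, use \eqref{eq:key} with $M=\Pi_q/q$. Here $\|M\|\le C\kappa^2$ and $\|MS\|\le C\kappa^3/q$, so this term has norm at most $C_\kappa(\T_k+\sqrt{p/q})$.
\end{proof}

\section{A Matching Example}

Fix an integer $\tau\ge1$ and put $\alpha=e^{-1/\tau}$. Let $X_k\in\{-1,1\}$ be the stationary chain that keeps its value with probability $(1+\alpha)/2$. Let $U_k=(U_k',U_k'')$, start from $\Theta_0=0$, and set
\begin{align*}
U'_{k+1}&=U'_k+\epsilon_u\big(-\tfrac14U_k'+\tfrac12X_k\big),\\
U''_{k+1}&=U''_k+\epsilon_u\big(-\tfrac14U_k''+\tfrac14V_k\big),\\
V_{k+1}&=V_k+\epsilon_v\big(-\tfrac14V_k+\tfrac12X_k(V_k+1)\big).
\end{align*}
Assumption 1 holds with $\bmax=1$. Assumption 2 holds because $\alpha^\tau/2\le1/4$. Since $\bar A+\bar A^\top\preceq-I/4$, Assumption 3 holds with $\kappa=8$ for all step sizes.

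\begin{theorem}\label{thm:lower}
In this example, let $0<\epsilon_u\le\epsilon_v\le1$ and $p\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $p\tau\epsilon_v\le1$, then $\liminf_k\|U_k\|_p\ge c\,(\sqrt{p\tau\epsilon_u}+\tau\epsilon_v)$.
\item If $p\tau\epsilon_v>5$, then $\|U_k\|_p\to\infty$, however small $\epsilon_u$ is.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose an even $q\in[p/2,p]$, and put $n=\lceil1/(\tau\epsilon_u)\rceil\ge p$. We have
\[
U_k'=\frac{\epsilon_u}2\sum_{j<k}(1-\epsilon_u/4)^{k-1-j}X_j .
\]
All the weights are positive. As $2\tau n\le4/\epsilon_u$, the last $2\tau n$ of them are at least $\epsilon_u/8$. Split these last indices into $n$ windows of length $2\tau$.

The products $X_jX_{j+1}$ are independent with mean $\alpha$. Hence $\E[X_{j_1}\cdots X_{j_q}]=\prod_{i\le q/2}\alpha^{j_{2i}-j_{2i-1}}\ge0$ whenever $j_1\le\dots\le j_q$. In the expansion of $\E(U_k')^q$, keep only the terms made of two distinct indices from each of $q/2$ windows. A window contains at least $\tau^2$ pairs, each with correlation at least $e^{-2}$. So for $k\ge2\tau n$,
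\[
\E(U_k')^q\ge\Big(\frac{\epsilon_u}8\Big)^qq!\binom n{q/2}\Big(\frac{\tau}{e}\Big)^{q}
\ge\Big(\frac{\epsilon_u\tau\sqrt{2nq}}{8e^2}\Big)^q .
\]
Thus $\|U_k'\|_p\ge c\sqrt{p\tau\epsilon_u}$.

Next, $f_k=\E V_k$ and $g_k=\E[X_kV_k]$ satisfy
\[
f_{k+1}=\big(1-\tfrac{\epsilon_v}4\big)f_k+\tfrac{\epsilon_v}2g_k,\qquad
g_{k+1}=\alpha\big[\big(1-\tfrac{\epsilon_v}4\big)g_k+\tfrac{\epsilon_v}2(f_k+1)\big].
\]
Both sequences are nonnegative, and $1-\alpha(1-\epsilon_v/4)\le2/\tau$. Therefore $\liminf g_k\ge\tau\epsilon_v/(4e)$, and $\liminf\E U_k''\ge\liminf f_k\ge\tau\epsilon_v/(2e)$. This proves (a).

(b) The event $X_0=\dots=X_{k-1}=1$ has probability at least $e^{-k/\tau}/2$. On it, $V_j=2((1+\epsilon_v/4)^j-1)\ge2(e^{j\epsilon_v/5}-1)$ for $j\le k$, and $U''_{k+1}\ge\epsilon_uV_k/4$. Hence
\[
\|U_{k+1}\|_p\ge\frac{\epsilon_u}4\,e^{-k/(p\tau)}\big(e^{k\epsilon_v/5}-1\big)\to\infty .\qedhere
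\]
\end{proof}

That fixed step sizes can leave only finitely many moments bounded is known for one time scale \cite{durmus21}. Part (b) shows that the fast step size sets the threshold even for the slow iterate.

\section{Conclusion}

For a fixed stability margin, we have determined up to constants the worst-case steady-state $L^p$ error of the slow iterate, and the range of $p$ in which it stays bounded. The upper bound holds for any number of time scales and carries over to staged learning rates and to averages.

Several questions remain. We have not optimized the powers of $\kappa$. Unlike \cite{kwon}, we use one noise level and one transient rate for all blocks. Finally, the schedule in Corollary~\ref{cor:stages} requires upper bounds on $\kappa$ and $\tau$, and we give no guarantee for the data-driven switching test of \cite{gsy}.

\begin{thebibliography}{99}\small
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
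\bibitem{butyrin} B. Butyrin, A. Rubtsov, A. Naumov, V. Ulyanov and S. Samsonov. Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928.
\bibitem{chang} K. W. Chang. Singular perturbations of a general boundary value problem. \emph{SIAM J. Math. Anal.}, 1972.
\bibitem{chen} Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.
\bibitem{dalal} G. Dalal, B. Sz\"or\'enyi and G. Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. \emph{AAAI}, 2020.
\bibitem{deb} R. Deb et al. Multi timescale stochastic approximation: stability and convergence. arXiv:2112.03515.
\bibitem{durmus22} A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation. arXiv:2207.04475.
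\bibitem{durmus21} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. \emph{NeurIPS}, 2021.
\bibitem{efr} O. El-Fallah and T. Ransford. Extremal growth of powers of operators satisfying resolvent conditions of Kreiss--Ritt type. \emph{J. Funct. Anal.}, 2002.
\bibitem{gsy} H. Gupta, R. Srikant and L. Ying. Finite-time performance bounds and adaptive learning rate selection for two time-scale reinforcement learning. \emph{NeurIPS}, 2019. arXiv:1907.06290.
\bibitem{haque} S. U. Haque, S. Khodadadian and S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
\bibitem{hp} D. Hinrichsen and A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. \emph{Systems Control Lett.}, 1986.
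\bibitem{hkm} J. Huang, I. Kontoyiannis and S. P. Meyn. The ODE method and spectral theory of Markov operators. In \emph{Stochastic Theory and Control}, Springer, 2002.
\bibitem{huo} D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
\bibitem{kaledin} M. Kaledin, E. Moulines, A. Naumov, V. Tadic and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}, 2020.
\bibitem{konda} V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 2004.
\bibitem{kwon} J. Kwon, L. Dotson, Y. Chen and Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067, October 2024.
\bibitem{lamouri} D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.
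\bibitem{madhu} A. Ch. Madhusudanarao and R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.
\bibitem{nz} B. Nagy and J. Zem\'anek. A resolvent condition implying power boundedness. \emph{Studia Math.}, 1999.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 2009.
\bibitem{singh} R. Singh, V. S. Borkar and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.
\bibitem{sutton} R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
\bibitem{zeng} S. Zeng and T. T. Doan. Accelerated multi-time-scale stochastic approximation: optimal complexity and applications in reinforcement learning and multi-agent games. arXiv:2409.07767.
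\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

\paragraph{Blocks of length $\tau$.}
For $\theta\in\mathbb R^d$ write $\tilde\theta=(\theta,1)\in\mathbb R^{d+1}$, and let $J:\mathbb R^d\to\mathbb R^{d+1}$ be the map $\theta\mapsto(\theta,0)$. Define the $d\times(d+1)$ matrices $\sA(x)=[A(x)\ \ b(x)]$ and $\bar\sA=[\bar A\ \ 0]$. Then $\|\sA\|_\infty\le\sqrt2$, $\|\bar\sA\|\le1$, and $\tilde\Theta_{k+1}=(I+JD\sA(X_k))\tilde\Theta_k$. For $0\le j\le\tau$, let
\[
F_{n,j}=(I+JD\sA(X_{n\tau+j-1}))\cdots(I+JD\sA(X_{n\tau})),\qquad
\sA_{n,j}=\frac1\tau\sum_{i<j}\sA(X_{n\tau+i})F_{n,i},
\]
with $F_{n,0}=I$, and put $\sA_n=\sA_{n,\tau}$. Since $\|F_{n,j}-I\|\le e^{\sqrt2\eta}-1\le2\eta$,
\begin{equation}\label{eq:block}
\Theta_{n\tau+j}=\Theta_{n\tau}+S\sA_{n,j}\tilde\Theta_{n\tau},\qquad
\|\sA_{n,j}\|\le2,\qquad
\Big\|\sA_n-\frac1\tau\sum_{i<\tau}\sA(X_{n\tau+i})\Big\|\le3\eta .
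\end{equation}

\paragraph{The change of variables.}
Let $G$ be a $d\times(d+1)$ matrix, and let $H$ be a measurable function with values in such matrices and $\|H\|_\infty\le10$. Both are chosen below. Put
\[
Y_n=\Theta_{n\tau}+SH(X_{n\tau})\tilde\Theta_{n\tau},\qquad
L_n=\sA_n+H(X_{(n+1)\tau})(I+JS\sA_n).
\]
Then $\|L_n\|\le13$ and $Y_{n+1}=\Theta_{n\tau}+SL_n\tilde\Theta_{n\tau}$. Also $\tilde Y_n=(I+JSH(X_{n\tau}))\tilde\Theta_{n\tau}$, so $\|\tilde\Theta_{n\tau}\|\le2(1+\|Y_n\|)$. By the Markov property,
\begin{equation}\label{eq:Y}
Y_{n+1}=Y_n+S(G\tilde Y_n+\xi_{n+1}+r_n),
\end{equation}
where
\begin{gather*}
\xi_{n+1}=(L_n-\E[L_n\mid\F_n])\tilde\Theta_{n\tau},\qquad r_n=\mathcal E(X_{n\tau})\tilde\Theta_{n\tau},\\
\mathcal E(x)=\E_x[L_0]-H(x)-G-GJSH(x).
\end{gather*}
For $k=n\tau+j$ with $0\le j<\tau$, we have $\Theta_k=Y_n+S\rho_k$ with $\rho_k=(\sA_{n,j}-H(X_{n\tau}))\tilde\Theta_{n\tau}$.

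\paragraph{Case (b).}
Take $G=\bar\sA$ and $H=H^0:=\tau^{-1}\sum_{k\ge0}(P^k\sA-\bar\sA)$. Then $\|H^0\|_\infty\le1$, and
\begin{equation}\label{eq:poisson}
H^0=P^\tau H^0+\frac1\tau\sum_{k<\tau}P^k\sA-\bar\sA .
\end{equation}
Together with \eqref{eq:block}, this gives $\|\mathcal E\|_\infty\le3\eta+2\eta+\eta$.

\paragraph{Case (a).}
We solve $\mathcal E=0$. Let $\mathcal H$ be the set of measurable $H$ with $\pi(H)=0$ and $\|H\|_\infty\le10$. It is complete in the supremum norm. Define
\[
g_H(x)=\E_x[\sA_0+H(X_\tau)JS\sA_0],\qquad G_H=\pi(g_H),\qquad
\Psi(H)=P^\tau H+g_H-G_H-G_HJSH .
\]
For $H\in\mathcal H$ we have $\pi(\Psi(H))=0$ and $\|g_H\|_\infty\le2+20\eta\le2.2$. By Assumption 2, $\|P^\tau f\|_\infty\le\frac12\|f\|_\infty$ whenever $\pi(f)=0$. Hence $\|\Psi(H)\|_\infty\le5+4.4+22\eta\le10$. Since $\|g_H-g_{H'}\|_\infty\le2\eta\|H-H'\|_\infty$, we also have
\[
\|\Psi(H)-\Psi(H')\|_\infty\le\big(\tfrac12+4\eta+20\eta^2+2.2\eta\big)\|H-H'\|_\infty\le0.6\,\|H-H'\|_\infty .
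\]
So $\Psi$ has a fixed point $H\in\mathcal H$. With $G=G_H$ we get $\mathcal E=\Psi(H)-H=0$. By \eqref{eq:block}, $\|G-\bar\sA\|\le3\eta+20\eta$.

\paragraph{Centering.}
In both cases write $G=[\hat A\ \ \hat b]$, so that $\|\hat A-\bar A\|\le23\eta\le1/(2\kappa)$ and $\|\hat b\|\le23\eta$. Stability is unchanged when $D$ is multiplied by a positive scalar. A Neumann series therefore shows that $(\hat A,S)$ is $2\kappa$-stable, and in particular $\|\hat A^{-1}\|\le2\kappa$. Put $\theta_D=-\hat A^{-1}\hat b$ and $W_n=Y_n-\theta_D$. Then $\|\theta_D\|\le46\kappa\eta\le1$ and $G\tilde Y_n=\hat AW_n$, so \eqref{eq:Y} becomes \eqref{eq:W}. The bounds on $\xi_{n+1}$, $r_n$ and $\rho_k$ follow from $\|\tilde\Theta_{n\tau}\|\le4(1+\|W_n\|)$. The bound on $W_0$ follows from the definition of $Y_0$. \qed

\section{Proofs of Lemma \ref{lem:kernel} and Inequality (\ref{eq:mart})}\label{app:kernel}

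The contour arguments adapt those used for operators that satisfy Ritt's resolvent condition \cite{nz,efr}. The additional task here is to keep track of $\|MS\|$.

\paragraph{Resolvent bounds.}
Let $a=1/(14\kappa)$, so that $\gamma=as/8$. Wherever it exists, the matrix
\[
R(w)=(wS^{-1}-\hat A)^{-1}=(wI-S\hat A)^{-1}S
\]
satisfies
\begin{equation}\label{eq:ident}
wR(w)=S(I+\hat AR(w))=(I+R(w)\hat A)S .
\end{equation}
For $\re z\ge0$, this gives $(|z|+s)\|S^{-1}R(z)\|\le(1+4\kappa)+2\kappa\le7\kappa$. The factorization
\[
wS^{-1}-\hat A=\big(I+(w-z)S^{-1}R(z)\big)(zS^{-1}-\hat A)
\]
then shows that $\|R(w)\|\le4\kappa$ whenever $|w-z|\le a(|z|+s)$. We use this with $z=\ii\im w$. Separately, if $|w|\ge a/2$, then $|w|\ge4\eta$ and $\|R(w)\|\le\eta/(|w|-2\eta)\le1/2$. So $R(w)$ exists and has norm at most $4\kappa$ outside the set
\[
\Omega=\{w:\ |w|<a/2,\ \ \re w<-a(s+|\im w|)\}.
\]
By \eqref{eq:ident}, for $w\notin\Omega$,
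\begin{equation}\label{eq:res}
\|MR(w)\|\le9\kappa\min\Big\{\|M\|,\frac{\|MS\|}{|w|}\Big\},\qquad
\max\{\|S^{-1}R(w)\|,\|R(w)S^{-1}\|\}\le\frac{9\kappa}{\max\{s,|w|\}}.
\end{equation}

\paragraph{The contour.}
Let $\mathcal C$ be the quadrilateral with vertices $-as$, $w_0=-a(s+a)+\ii a$, $-1$ and $\bar w_0$. Its interior contains $\Omega$, and hence the spectrum of $S\hat A$. On each half of $\mathcal C$, let $\ell\le2$ be the arc length measured from $-as$. We claim that
\begin{equation}\label{eq:contour}
|w|\ge\ell/5,\qquad|1+w|\le e^{-a(s+\ell)/8}.
\end{equation}
By symmetry it suffices to consider the upper half. On the first edge, $w=-x+\ii y$ with $0\le y\le a$ and $x=a(s+y)\le1/2$. Here $\ell\le2y\le2|w|$. Since $y^2\le x$, we have $|1+w|^2\le1-x/2$, and so $|1+w|\le e^{-a(s+y)/4}$. On the second edge, $w=(1-t)w_0-t$ with $0\le t\le1$. Here $\ell\le2a+t$, $|w|\ge\max\{t,a/2\}$, and $|1+w|=(1-t)|1+w_0|\le e^{-t-a(s+a)/4}$. This proves \eqref{eq:contour}. In particular, $\Omega$ lies in the disc $|1+w|<1$.

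\paragraph{Proof of \eqref{eq:l2}.}
By homogeneity assume $\|M\|=1$, and put $\mu=\|MS\|$. Cauchy's formula gives $K_m=\frac1{2\pi\ii}\oint_{\mathcal C}(1+w)^mR(w)\,dw$. By \eqref{eq:res} and \eqref{eq:contour},
\[
e^{\gamma m}\|MK_m\|\le C\kappa\int_0^2\min\{1,\mu/\ell\}\,e^{-a\ell m/8}\,d\ell .
\]
For $\ell\le2$ we have $\sum_{m\ge0}e^{-a\ell m/4}\le C\kappa/\ell$. Minkowski's integral inequality now yields
\[
\Big(\sum_me^{2\gamma m}\|MK_m\|^2\Big)^{1/2}\le C\kappa^{3/2}\int_0^\infty\min\{1,\mu/\ell\}\frac{d\ell}{\sqrt\ell}=4C\kappa^{3/2}\sqrt\mu .
\]

\paragraph{Proof of \eqref{eq:power}.}
Since $Q^m=K_mS^{-1}$, the same contour gives
\[
\|Q^m\|\le\frac{C\kappa}{s}e^{-\gamma m}\int_0^\infty e^{-a\ell m/8}d\ell=\frac{C\kappa e^{-\gamma m}}{\gamma m}.
\]
This suffices when $\gamma m\ge1$. When $\gamma m<1$, use
\[
(m+1)Q^m=\frac1{2\pi\ii}\oint(1+w)^{m+1}(wI-S\hat A)^{-2}dw
\]
on the circle $|1+w|=r:=1+1/(m+1)$. There $\oint|w|^{-2}|dw|=2\pi r/(r^2-1)\le2\pi(m+1)$, so \eqref{eq:res} gives $\|Q^m\|\le81e\kappa^2$. Finally, $S^{-1}Q^mS$ is the transpose of $(I+S\hat A^\top)^m$, and $\hat A^\top$ also satisfies the hypotheses of the lemma.

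\paragraph{Proof of \eqref{eq:l1}.}
Let $S=\sum_{i\le N}s_iE_i$ be the spectral decomposition of $S$. Since $K_{j+l}=K_jS^{-1}K_l$,
\[
\|K_m\|\le\sum_{i\le N}s_i^{-1}\|E_iK_{\lfloor m/2\rfloor}^\top\|\,\|E_iK_{\lceil m/2\rceil}\| .
\]
Note that $K_j^\top=(I+S\hat A^\top)^jS$ and $\|E_iS\|=s_i$. Multiply by $e^{\gamma m}$ and sum over $m$. By the Cauchy--Schwarz inequality and \eqref{eq:l2} for $\hat A$ and $\hat A^\top$, each $i$ contributes at most $C\kappa^3$. \qed

\paragraph{Proof of \eqref{eq:mart}.}
Let $Y,Z$ be bounded, with $\E[Z\mid Y]=0$ and $\|Y\|_p>0$. Put $g(t)=\E\|Y+tZ\|^p$. Then $g'(0)=0$, and $g\ge g(0)>0$ by Jensen's inequality. H\"older's inequality gives $g''\le p(p-1)g^{1-2/p}\|Z\|_p^2$. As $2/p\le1$,
\[
(g^{2/p})''\le\tfrac2p\,g^{2/p-1}g''\le2(p-1)\|Z\|_p^2 .
\]
Hence $\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2$, which is also true when $Y=0$. Induction gives \eqref{eq:mart}. \qed

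\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

Throughout, $\re z\ge0$.

(a) The matrix $\Lambda D^{-1}$ is symmetric and positive definite. So for every complex unit vector $x$,
\[
\|\Lambda\|\,\|(zD^{-1}-\bar A)x\|\ge\re\,x^*\Lambda(zD^{-1}-\bar A)x\ge\tfrac12 .
\]

(b) Put $R_v(z)=(zD_v^{-1}-\bar A_{vv})^{-1}$ and $y=z/\epsilon_u$. The Schur complement of the lower right block of $zD^{-1}-\bar A$ is
\[
Z=yI-\bar B-\bar A_{uv}(R_v(z)-R_v(0))\bar A_{vu}.
\]
The resolvent identity gives $\|R_v(z)-R_v(0)\|\le\kappa_v^2|z|\|D_v^{-1}\|\le|y|/(6\kappa_u\kappa_v)$. Since $\|\bar B\|\le2\kappa_v$, we also have $|y|\|(yI-\bar B)^{-1}\|\le1+\|\bar B\|\kappa_u\le3\kappa_u\kappa_v$. A Neumann series gives $\|Z^{-1}\|\le2\kappa_u$. Finally,
\[
(zD^{-1}-\bar A)^{-1}=\begin{pmatrix}0&0\\0&R_v(z)\end{pmatrix}
+\begin{pmatrix}I\\R_v(z)\bar A_{vu}\end{pmatrix}Z^{-1}\begin{pmatrix}I&\bar A_{uv}R_v(z)\end{pmatrix}.
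\]
Its norm is at most $\kappa_v+2\kappa_u(1+\kappa_v^2)\le5\kappa_u\kappa_v^2$. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We keep the notation of Appendices~\ref{app:reduce} and \ref{app:kernel}. Let $\mu=\|MS\|\le\eta$, and let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$. Here $O(\cdot)$ hides only absolute constants.

Under Assumption 2, $\|P^k\sA-\bar\sA\|_\infty\le3\cdot2^{-\lfloor k/\tau\rfloor}$. So $H^0$ is well defined, $\|H^0\|_\infty\le6$ and $\pi(H^0)=0$. Subtracting \eqref{eq:poisson} from $H=\Psi(H)$ gives $H-H^0=P^\tau(H-H^0)+O(\eta)$. Hence $\|H-H^0\|_\infty=O(\eta)$.

\paragraph{The bias.}
We have $F_{0,j}\mathbf e=\mathbf e+JD\sum_{i<j}b(X_i)+O(\eta^2)$. Using $\pi(b)=0$ and the Markov property,
\begin{align*}
\E_\pi[\sA_0\mathbf e]&=\frac1\tau\sum_{0\le i<j<\tau}\E_\pi[A(X_j)Db(X_i)]+O(\eta^2),\\
\E_\pi[H(X_\tau)JS\sA_0\mathbf e]&=\frac1\tau\sum_{0\le i<\tau\le j}\E_\pi[A(X_j)Db(X_i)]+O(\eta^2).
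\end{align*}
The left sides add up to $\hat b$. By stationarity, $\hat b=-\bar A\beta+O(\eta^2)$. Since $\|\hat A^{-1}-\bar A^{-1}\|=O(\kappa^2\eta)$ and $\|\hat b\|=O(\eta)$, we obtain $\|\theta_D-\beta\|=O(\kappa^2\eta^2)$.

\paragraph{The noise.}
By \eqref{eq:poisson}, the vectors
\[
\xi^0_{n+1}=\frac1\tau\sum_{j<\tau}b(X_{n\tau+j})+H^0(X_{(n+1)\tau})\mathbf e-H^0(X_{n\tau})\mathbf e
\]
are martingale differences of norm $O(1)$. Their covariance converges to its stationary value $\Gamma_0$, and $\tr\Gamma_0=O(1)$. Since $\sum_{m\le n}\xi_m^0=\tau^{-1}\sum_{k<n\tau}b(X_k)+O(1)$, we have $\Gamma_0=\Gamma/\tau$.

The definition of $\xi_{n+1}$ gives $\|\xi_{n+1}-\xi_{n+1}^0\|\le C(\|\Theta_{n\tau}\|+\eta)$. By Theorem~\ref{thm:main}, the sequence $\|\xi_n-\xi_n^0\|_2$ is bounded and has limit superior $O(\sqrt{\kappa^3\eta})$. Now \eqref{eq:W}, \eqref{eq:back}, \eqref{eq:power}, \eqref{eq:l2} and the orthogonality of martingale differences give, with $n=\lfloor k/\tau\rfloor$,
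\[
\limsup_k\Big\|M\Theta_k-M\beta-\sum_{m<n}MK_m\xi^0_{n-m}\Big\|_2=O\big(\kappa^2\eta^2+\mu+\kappa^3\sqrt{\mu\eta}\big).
\]
Moreover, with $\|\cdot\|_F$ the Frobenius norm,
\[
\Big\|M\beta+\sum_{m<n}MK_m\xi^0_{n-m}\Big\|_2^2\longrightarrow\|M\beta\|^2+\sigma^2,\qquad
\sigma^2:=\sum_{m\ge0}\|MK_m\Gamma_0^{1/2}\|_F^2 .
\]
It remains to show that $|\sigma-\sqrt{\tr(M\Sigma M^\top)}|=O(\kappa^2\sqrt{\mu\eta})$.

\paragraph{The variance.}
Let $\bar R(z)=(zS^{-1}-\bar A)^{-1}$. The matrix $S\bar A$ is Hurwitz by Assumption 3, so $\Sigma=\int_0^\infty e^{tS\bar A}S\Gamma_0Se^{t\bar A^\top S}dt$. Parseval's identity gives
\[
\sigma^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|MR(e^{\ii\omega}-1)\Gamma_0^{1/2}\|_F^2\,d\omega,\qquad
\tr(M\Sigma M^\top)=\frac1{2\pi}\int_{\mathbb R}\|M\bar R(\ii\omega)\Gamma_0^{1/2}\|_F^2\,d\omega .
\]
As in \eqref{eq:ident}, $\|M\bar R(\ii\omega)\|\le2\kappa\min\{1,\mu/|\omega|\}$. So the $L^2$ norm of $\|M\bar R(\ii\omega)\|$ over $|\omega|>\pi$ is $O(\kappa\mu)$.

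For $|\omega|\le\pi$, put $w=e^{\ii\omega}-1$. Then $w\notin\Omega$, $|w|\ge2|\omega|/\pi$ and $|\ii\omega-w|\le\omega^2/2$. The identity
\[
R(w)-\bar R(\ii\omega)=\bar R(\ii\omega)\big[(\ii\omega-w)S^{-1}+\hat A-\bar A\big]R(w)
\]
and \eqref{eq:res} give
\[
\|M(R(w)-\bar R(\ii\omega))\|\le C\kappa^2(|\omega|+\eta)\min\{1,\mu/|\omega|\}.
\]
The $L^2[-\pi,\pi]$ norm of the right side is $O(\kappa^2(\mu+\eta\sqrt\mu))$. As $\mu\le\eta\le1$, both errors are $O(\kappa^2\sqrt{\mu\eta})$. Since $\tr\Gamma_0=O(1)$, the triangle inequality in $L^2$ completes the proof. \qed

\end{document}
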